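# A short proof of asymptotic normality for the measure-transformed MUSIC algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Halay and Todros derived the asymptotic normal law of the measure-transformed MUSIC (MT-MUSIC) direction estimator, for i.i.d. samples with zero transformed mean under subspace, moment and smoothness conditions. This paper gives a short, self-contained proof. One matrix identity replaces the perturbation theory of eigenvectors and eigenprojectors, and no limit law for the empirical covariance is needed. The original moment condition is kept, and the assumption of distinct signal eigenvalues is dropped. The result holds when each peak is sought in a compact interval isolating its source, which is the setting of the consistency argument cited in the original proof. For a search over the whole parameter space, it holds exactly when the estimator is consistent. Consistency is automatic for compact parameter spaces and for the half-wavelength uniform linear array. An example shows that it can fail otherwise.

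*Keywords:* Array processing; DOA estimation; Probability measure transform; Asymptotic normality

## 1. Introduction

The multiple signal classification (MUSIC) algorithm [1] estimates directions of arrival (DOAs) by looking for steering vectors that are almost orthogonal to an estimated noise subspace. Todros and Hero [2] made it resistant to outliers by computing this subspace from a weighted covariance matrix. Their method is called measure-transformed MUSIC (MT-MUSIC). The main theorem of Halay and Todros [3, Theorem 1] states that it is asymptotically normal and gives its asymptotic mean-squared-error (MSE) matrix.

The proof in [3] rests on four auxiliary lemmas. One of them is a central limit theorem (CLT) for the entire empirical covariance, obtained from a Jacobian with fourteen blocks. Each signal eigenvector is then expanded separately, which requires distinct signal eigenvalues.

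The shortest alternative we know is the functional approach to subspace methods [4–7]. It starts from a CLT for the covariance estimate, imports the expansion of an eigenprojector from perturbation theory [8,9], differentiates the map from projectors to DOAs, and applies the delta method. This approach already permits repeated signal eigenvalues. It still needs the projector expansion and the differentiability of the estimator. For MT-MUSIC there is a further obstacle: the weights may have infinite variance under the hypotheses of [3], and then the usual derivation of the covariance CLT does not apply.

The present proof needs none of these ingredients. Rescaling the covariance removes its random denominator. A single identity then writes the subspace linearization error as two products, in each of which one factor has the size of the covariance error and the other tends to zero. Finally, one convexity argument gives existence, uniqueness, consistency and linearization of the peaks. Beyond calculus, we use only Weyl's inequality and classical limit theorems for i.i.d. sums.

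Several ideas are borrowed. Testing an eigenvalue equation against the complementary subspace is the device of Davis and Kahan [10], and first-order calculations of this kind for MUSIC appear in [11,12]. Linearizing the derivative of the null spectrum goes back at least to Stoica and Nehorai [13] and is also done in [3]. Scale invariance is exploited in [7], and local convexity of the MUSIC function is studied quantitatively in [14,15]. The limit formula is that of [3]. Our contribution is the short complete argument, under no additional moment assumption.

Section 2 recalls the algorithm. Section 3 states the theorem, Section 4 gives two examples concerning its hypotheses, and Section 5 concludes. The whole proof is in the Appendix.

## 2. Measure-transformed MUSIC: review

We recall the model, the transformed covariance and the estimator. The MT-function is fixed throughout, so we omit it from the notation. Vector norms are Euclidean and matrix norms are spectral.

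### 2.1. Array model

An array of $p$ sensors observes $q<p$ sources with DOAs $\theta_1<\dots<\theta_q$ in $\Theta\subseteq[-\pi,\pi)$. The snapshots are

$$x_n=As_n+w_n\in\mathbb C^p,\qquad A\triangleq[a(\theta_1),\dots,a(\theta_q)],$$

where $s_n$ is the signal, $w_n$ is the noise and $a(\vartheta)$ is the steering vector. Let $\Pi$ be the orthogonal projector onto the null space of $A^H$.

The array is unambiguous: steering vectors of $p$ distinct directions are linearly independent. Hence $A$ has rank $q$, and

$$\Pi a(\vartheta)=0\iff\vartheta\in\{\theta_1,\dots,\theta_q\}.\tag{1}$$

### 2.2. Probability measure transform

Let $x_1,x_2,\dots$ be i.i.d. copies of $x$. An MT-function is a measurable $u\ge0$ with $0<\mathbb E[u(x)]<\infty$. Put $\varphi\triangleq u/\mathbb E[u(x)]$. As in [3, Section 3.1], the MT-mean $\mathbb E[\varphi(x)x]$ is assumed to be zero. The MT-covariance is then

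$$\Sigma\triangleq\mathbb E[\varphi(x)xx^H].$$

Its empirical version is

$$\hat\Sigma\triangleq\frac{\sum_{n=1}^Nu(x_n)x_nx_n^H}{\sum_{n=1}^Nu(x_n)}-\hat\mu\hat\mu^H,\qquad \hat\mu\triangleq\frac{\sum_{n=1}^Nu(x_n)x_n}{\sum_{n=1}^Nu(x_n)}.\tag{2}$$

### 2.3. The MT-MUSIC algorithm

The method relies on the following subspace condition, whose label we keep from [3].

**(A-2)** The smallest eigenvalue $\gamma$ of $\Sigma$ has the null space of $A^H$ as its eigenspace.

Let $\Pi_N$ be the orthogonal projector onto the span of $p-q$ orthonormal eigenvectors of $\hat\Sigma$ belonging to its smallest eigenvalues. Define

$$f_N(\vartheta)\triangleq\|\Pi_Na(\vartheta)\|^2.\tag{3}$$

A *peak* is a local maximum of the pseudo-spectrum $1/f_N$, that is, a local minimum of $f_N$. Two rules for selecting peaks occur in [3].

- **Global search.** Take the $q$ highest peaks on $\Theta$, in increasing order of angle. This is the description in [3, Section 2.3].
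- **Local search.** Minimize $f_N$ on each of $q$ fixed disjoint compact intervals $I_i\subseteq\Theta$, where $\theta_i$ is interior to $I_i$. This is the definition in [16, Section I-A], to which [3, Lemma 1] refers for consistency.

An estimator is given an arbitrary fixed value on samples for which it is undefined.

## 3. Asymptotic performance analysis

Write $\theta\triangleq[\theta_1,\dots,\theta_q]^T$ and $\dot a\triangleq da/d\vartheta$. Following [3], define

$$E\triangleq A\big(A^H(\Sigma-\gamma I)A\big)^{-1}A^H,\qquad h_i\triangleq\|\Pi\dot a(\theta_i)\|^2,$$

$$\psi_i(x)\triangleq\frac{\operatorname{Re}\{\dot a^H(\theta_i)\Pi xx^HEa(\theta_i)\}}{h_i},\qquad R\triangleq\mathbb E[\varphi^2(x)\psi(x)\psi^T(x)],\tag{4}$$

where $\psi\triangleq[\psi_1,\dots,\psi_q]^T$. As in [3], these formulas presuppose $h_i>0$.

We call $\Theta$ *separated* if, for every $\delta>0$, the function $\|\Pi a(\vartheta)\|$ is bounded away from zero on $\{\vartheta\in\Theta:\min_i|\vartheta-\theta_i|\ge\delta\}$.

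**Theorem 1.** *In the setting of Section 2, including A-2, let $h_1,\dots,h_q>0$ and suppose that:*

**(B-1)** $\mathbb E[\|x\|^4u^2(x)]<\infty$.

**(B-2)** *$a$ is bounded on $\Theta$.*

**(B-3)** *$a$ is twice continuously differentiable.*

**(B-4)** *Each $\theta_i$ is an interior point of $\Theta$.*

*Then there is a sequence of random vectors $\hat\theta$ such that, with probability (w.p.) 1, the entries of $\hat\theta$ are peaks for all large $N$ and $\hat\theta\to\theta$. It satisfies*

$$\sqrt N(\hat\theta-\theta)=\frac1{\sqrt N}\sum_{n=1}^N\varphi(x_n)\psi(x_n)+o_P(1)\xrightarrow{D}\mathcal N(0,R).\tag{5}$$

*This sequence is the MT-MUSIC estimator in the following senses.*

*(a) W.p. 1, the local search returns $\hat\theta$ for all large $N$.*

*(b) If $\Theta$ is separated, the same is true of the global search.*

*(c) Any selection of peaks that converges to $\theta$ in probability equals $\hat\theta$ with probability tending to one. Thus, for any $\Theta$, the global search satisfies (5) if and only if it is consistent.*

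[The proof is given in the Appendix.]

Conditions B-1 to B-4 and the matrix $R$ are those of [3, Theorem 1]. Condition B-5 of that theorem, which asks for distinct signal eigenvalues, is not needed.

Separation is automatic in the usual settings. For compact $\Theta$ it follows from (1) and continuity. It also holds when $\Theta=[\alpha,\beta)$ and $a(\vartheta)\to a(\alpha)$ as $\vartheta\uparrow\beta$. In that case $\|\Pi a\|$ extends continuously to $[\alpha,\beta]$, and it is nonzero at both ends by (1) and B-4. This covers periodic steering vectors on $[-\pi,\pi)$, and the half-wavelength uniform linear array on $[-\pi/2,\pi/2)$ used in [3].

The statement in [3] does not mention separation. If it is read as a claim about the global search on an arbitrary $\Theta$, it is false, as Section 4.2 shows. Since (5) implies consistency, part (c) covers every case in which that claim is true.

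## 4. Examples

Neither example is used in the proof of Theorem 1.

### 4.1. Weights with infinite variance

Let $q=1$, and let $x$ be proper Gaussian with mean zero and covariance $I+a(\theta_1)a^H(\theta_1)$. Take $u(x)=\|x\|^{-\omega}$ for $x\ne0$, which is the family used in [3], with $p+1\le\omega<p+2$.

Near the origin of $\mathbb C^p$, the function $\|x\|^{-k}$ is integrable exactly when $k<2p$. Hence $\mathbb E[u(x)]<\infty$ and B-1 holds, whereas

$$\mathbb E[u^2(x)]=\mathbb E[u^2(x)\|x\|^2]=\infty.$$

In an orthonormal basis whose first vector is parallel to $a(\theta_1)$, the density at $y$ is proportional to $\exp(-\|y\|^2+\kappa|y_1|^2)$ for some $\kappa>0$. By symmetry, the MT-mean vanishes and $\Sigma$ is diagonal, with its last $p-1$ entries equal. Exchanging $y_1$ and $y_2$ in the integral shows that the first entry is larger. So A-2 holds.

The covariance CLT in [3, Lemma 2] uses the variances of $u(x)$ and $u(x)x$, which are infinite here. Theorem 1 still applies to any array meeting its conditions on $a$.

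### 4.2. Failure of the global search without separation

Let $p=2$, $q=1$, $\Theta=[-\pi,\pi)$, $\theta_1=0$ and $u\equiv1$. Let the signal and the noise be independent standard proper Gaussians. Take $a(\vartheta)=[1,z(\vartheta)]^T$, where $z:[-\pi,\pi]\to\mathbb C$ is smooth, is injective on $\Theta$, and satisfies

$$z(\vartheta)=\vartheta\ \text{ near }0,\qquad z(\vartheta)=\mathrm j(\pi-\vartheta)\ \text{ near }\pi,\qquad \mathrm j^2=-1.$$

Such a curve crosses the origin along the real axis, turns in the first quadrant, and returns down the imaginary axis. The array is unambiguous, $\Sigma=\operatorname{diag}(2,1)$ and $h_1=1$. All hypotheses of [3, Theorem 1] hold.

For $N\ge3$, the off-diagonal entry of $\hat\Sigma$ is nonzero w.p. 1. The leading eigenvector is therefore proportional to $[1,\zeta]^T$ with $\zeta\ne0$, and

$$f_N(\vartheta)=\frac{|z(\vartheta)-\zeta|^2}{1+|\zeta|^2}.$$

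Since $\hat\Sigma\to\Sigma$, we have $\zeta\to0$ w.p. 1. The law of the data is invariant under phase rotations of the second sensor, so $\arg\zeta$ is uniform.

If $\zeta$ is small and $\operatorname{Im}\zeta>|\operatorname{Re}\zeta|$, the point of the curve nearest to $\zeta$ is $\mathrm j\operatorname{Im}\zeta$. The highest peak is then at $\pi-\operatorname{Im}\zeta$. The probability of this event tends to $1/4$, so the global search is inconsistent.

## 5. Conclusion

The limit law of MT-MUSIC in [3] follows from one matrix identity, local convexity of the null spectrum, and limit theorems for i.i.d. sums. The argument keeps the original moment condition and allows repeated signal eigenvalues. It applies to the local search, and to the global search whenever that search is consistent, in particular on separated parameter spaces.

## Appendix

### A. Proof of Theorem 1

Besides the multivariate CLT and Slutsky's theorem, we use two classical facts.

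- *Weyl's inequality* [17, Section 4.3]. Corresponding ordered eigenvalues of two Hermitian matrices differ by at most the norm of the difference of the matrices.
- *The Kolmogorov–Marcinkiewicz–Zygmund strong law* [18, Section 2.5]. If $Y_n$ are i.i.d. with mean zero and $\mathbb E|Y_1|^r<\infty$, where $1\le r<2$, then $\sum_{n\le N}Y_n=o(N^{1/r})$ w.p. 1. We apply it to the real and imaginary parts of each coordinate.

The two lemmas below are deterministic.

**Lemma 1** (Noise subspace). *Let $M$ be a positive semidefinite $p\times p$ matrix of rank $q$, and let $\Pi$ be the orthogonal projector onto its null space. Let $M_N$ be Hermitian with $\epsilon_N\triangleq\|M_N-M\|\to0$. Let $\Pi_N$ project orthogonally onto the span of $p-q$ orthonormal eigenvectors of $M_N$ belonging to its smallest eigenvalues. Then $\Pi_N\to\Pi$, and for every $d$ with $\Pi d=0$,*

$$\Pi_NMd=-\Pi M_Nd+o(\epsilon_N).\tag{6}$$

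**Proof of Lemma 1.** Weyl's inequality gives $\|\Pi_NM_N\|\le\epsilon_N$, so $\|\Pi_NM\|\le2\epsilon_N\to0$. Every limit point of the bounded sequence $\Pi_N$ is thus an orthogonal projector of rank $p-q$ that annihilates $M$. The only such projector is $\Pi$, so $\Pi_N\to\Pi$.

Since $\Pi_NM_N\Pi_N=\Pi_NM_N$ and $\Pi M=0$,

$$\Pi_NMd+\Pi M_Nd=(\Pi_NM_N)(\Pi_Nd)-(\Pi_N-\Pi)(M_N-M)d.\tag{7}$$

As $\Pi_Nd=(\Pi_N-\Pi)d$, each term on the right has norm at most $\epsilon_N\|\Pi_N-\Pi\|\|d\|$. □

**Lemma 2** (Peaks). *Assume B-2 to B-4 and $h_1,\dots,h_q>0$. There are disjoint compact intervals $U_i\subseteq\Theta$, with $\theta_i$ interior to $U_i$, such that the following holds for any orthogonal projectors $\Pi_N\to\Pi$. For large $N$, the function $f_N$ in (3) has exactly one stationary point $\hat\theta_i$ in $U_i$, and this is its unique minimizer on $U_i$. Moreover,*

$$\hat\theta_i-\theta_i=-\frac{\operatorname{Re}\{\dot a^H(\theta_i)\Pi_Na(\theta_i)\}}{h_i+o(1)}\to0.\tag{8}$$

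*If $\|\Pi a\|$ is bounded away from zero on a set $K\subseteq\Theta$, then $\inf_Kf_N>\max_if_N(\hat\theta_i)$ for large $N$.*

**Proof of Lemma 2.** Put $f\triangleq\|\Pi a\|^2$. We have

$$f_N'=2\operatorname{Re}\{\dot a^H\Pi_Na\},\qquad f_N''=2\|\Pi_N\dot a\|^2+2\operatorname{Re}\{\ddot a^H\Pi_Na\},$$

and likewise for $f$. Since $\Pi a(\theta_i)=0$, we get $f''(\theta_i)=2h_i$. Choose $U_i$ so short that $f''>h_i$ on it.

On $U_i$ we have $f_N''\to f''$ uniformly, so $f_N''>h_i$ there for large $N$. Also $f_N'(\theta_i)\to0$. Hence $f_N'$ has exactly one zero $\hat\theta_i$ in $U_i$. This zero lies within $|f_N'(\theta_i)|/h_i$ of $\theta_i$ and minimizes $f_N$ on $U_i$. By the mean-value theorem,

$$0=f_N'(\theta_i)+f_N''(\xi_N)(\hat\theta_i-\theta_i)$$

for some $\xi_N\to\theta_i$. Since $f_N''(\xi_N)\to2h_i$, this gives (8).

The last claim follows because $f_N(\hat\theta_i)\le f_N(\theta_i)\to0$, while $f_N\to f$ uniformly on $\Theta$ by B-2. □

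**Proof of the Theorem.** *Rescaling.* Define

$$c_N\triangleq\frac1N\sum_{n=1}^N\varphi(x_n),\qquad m_N\triangleq\frac1N\sum_{n=1}^N\varphi(x_n)x_n,\qquad T_N\triangleq\frac1N\sum_{n=1}^N\varphi(x_n)x_nx_n^H.$$

The strong law gives $c_N\to1$ and $T_N\to\Sigma$ w.p. 1. By B-1 and Chebyshev's inequality, $T_N-\Sigma=O_P(N^{-1/2})$. Next,

$$(\varphi\|x\|)^{4/3}=\varphi^{2/3}\big(\varphi^2\|x\|^4\big)^{1/3}\le\varphi+\varphi^2\|x\|^4,$$

and the right side is integrable. The strong law with $r=4/3$ therefore gives $m_N=o(N^{-1/4})$ w.p. 1.

Put $M\triangleq\Sigma-\gamma I$ and $M_N\triangleq c_N\hat\Sigma-\gamma I$. By (2),

$$M_N=T_N-\gamma I-m_Nm_N^H/c_N=T_N-\gamma I+o(N^{-1/2})\quad\text{w.p. 1}.\tag{9}$$

So $\epsilon_N\triangleq\|M_N-M\|$ tends to zero w.p. 1 and is $O_P(N^{-1/2})$. Once $c_N>0$, the matrices $M_N$ and $\hat\Sigma$ have the same eigenvectors in the same order. By A-2, $M$ is positive semidefinite with the same range as $A$. Thus Lemmas 1 and 2 apply along almost every sample path. Let $\hat\theta$ be the vector supplied by Lemma 2. Then $\hat\theta\to\theta$ w.p. 1.

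*Limit law.* Put $d_i\triangleq Ea(\theta_i)$, so that $\Pi d_i=0$. The vector $Md_i-a(\theta_i)$ lies in the range of $A$, and the definition of $E$ shows that $A^H$ annihilates it. Hence $a(\theta_i)=Md_i$.

Insert (6) into (8), noting that $\Pi M_Nd_i=\Pi(M_N-M)d_i=O(\epsilon_N)$, and then use (9):

$$\hat\theta_i-\theta_i=\frac{\operatorname{Re}\{\dot a^H(\theta_i)\Pi M_Nd_i\}}{h_i}+o(\epsilon_N)=\frac1N\sum_{n=1}^N\varphi(x_n)\psi_i(x_n)+o_P(N^{-1/2}).$$

The summands have mean zero because $\Pi\Sigma d_i=\gamma\Pi d_i=0$. They have finite variance by B-1, because $|\psi_i(x)|$ is at most a constant times $\|x\|^2$. The multivariate CLT and Slutsky's theorem give (5).

*Selection of the peaks.* For (a), apply the last claim of Lemma 2 to $K=I_i\setminus\operatorname{int}U_i$. This set is compact, and $\Pi a$ has no zero on it by (1). Since $\hat\theta_i\in I_i$ for large $N$, it is the unique minimizer of $f_N$ on $I_i$.

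For (b), take $K=\Theta\setminus\bigcup_i\operatorname{int}U_i$. Every peak other than $\hat\theta_1,\dots,\hat\theta_q$ lies in $K$, and is therefore lower than these.

For (c), a consistent choice of the $i$th peak lies in $\operatorname{int}U_i$ with probability tending to one, and $\hat\theta_i$ is the only stationary point there. Conversely, (5) implies consistency. □
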